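# Shortest Paths and Minimum Cuts in Locally Correlated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correlation between link weights makes the shortest path problem and the min-cut problem NP-hard. In many networks, however, only nearby links are correlated. We determine how much this locality helps.

We prove that a shortest path can be computed exactly in polynomial time under arbitrary monotone correlations of bounded size and range. The cost of a correlated link, and the distance between correlated links, must be at most a constant multiple of the cheapest link cost, and the network must be undirected or have bounded asymmetry. The problem becomes NP-hard if monotonicity, the size bound or the range bound is dropped. As a consequence, the barrier resilience of unit disks of bounded ply, for which an approximation scheme was known, is computable exactly in polynomial time. Minimum cuts remain NP-hard under the same locality. For monotone subadditive correlations within groups of at most $\Delta$ links that share a node, we give an $O(\log^2\Delta)$-approximation, and show that this order is optimal under the Unique Games Conjecture.

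## I. Introduction

Links that run through one duct, or through one disaster area, do not contribute independently to the cost or the risk of a route. Yang, Trajanovski and Kuipers [1] modeled this by giving sets of links a joint cost that may differ from the sum of their weights. They showed that shortest paths and minimum cuts are then hard even to approximate. They also pointed out that correlated links tend to be geographically close, and studied the extreme case in which they share a node.

This leaves a basic question: does closeness make the problems tractable? For paths, the natural approach is to remember the last few links traversed. It fails, because an optimal path may return to a neighborhood after arbitrarily many links, in order to reuse risks for which it has already paid. The difficulty is known from sensor networks. The barrier resilience problem asks for a curve between two points that meets as few unit disks as possible [2]. Even when each point lies in a bounded number of disks, the best result that we know of is an approximation scheme [3].

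We show that an optimal path, although it may double back many times, always stays within a thin corridor. An algorithm can sweep along this corridor and build all strands of the path at once. We obtain the following results.

- We define a *local correlated model* with one parameter $\kappa$. It requires monotone costs and bounds the size and range of correlated groups and the asymmetry of the network. It permits increasing and decreasing correlation, and assumes neither planarity nor bounded degree.
- For fixed $\kappa$, we solve the shortest path problem in this model exactly in polynomial time, and in near-linear time when degrees are bounded (Theorem 3). Monotonicity, bounded size and bounded range are each necessary unless P = NP (Theorem 1).
- We compute barrier resilience exactly in polynomial time for disks of bounded ply, radius ratio and weight ratio (Theorem 4).
- We approximate the min-cut within $2(1+\ln\Delta)^2$ under monotone subadditive nodal correlations with groups of at most $\Delta$ links. Under the Unique Games Conjecture, this is optimal up to a constant factor (Theorems 6 and 7).

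Section II defines the models. Sections III and IV treat paths and cuts. Section V discusses earlier work, and Section VI concludes.

## II. Correlated Link Weight Models

A network $G(\mathcal N,\mathcal L)$ has $N$ nodes and $L$ links, possibly parallel. It may be directed or undirected. An undirected link can be used with either orientation at the same cost. We write $V(F)$ for the set of end nodes of a link set $F$.

A *group* is a set of links. We are given distinct groups $g$, each with a function $f_g$ from its subsets to the nonnegative rationals, with $f_g(\emptyset)=0$. We abbreviate $f_g(F\cap g)$ to $f_g(F)$. The joint cost of $F$ is
$$c(F)=\sum_g f_g(F).$$

An ordinary link weight is a group of one link. A Shared-Risk Link Group (SRLG) charges a fixed amount as soon as any of its links is used, and is specified by that amount. All other functions are given as tables. A link is *correlated* if it belongs to a group of at least two links, and *independent* otherwise.

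### A. Local Correlated Model

In this model every link has positive cost. We choose the unit so that each link $l$ has a *paying group*, that is, a group with $f_g(\{l\})\ge1$.

The *price* of a link is $\pi(l)=\sum_{g\ni l}\max f_g$. The price of a link set is the sum of its link prices, so
$$c(F\cup F')\le c(F)+\pi(F').$$
Let $\operatorname{dist}(u,v)$ be the least price of a path from $u$ to $v$.

**Definition 1.** Let $\kappa\ge2$ be an integer. A network is *$\kappa$-local* if the following hold.

1. *Monotonicity:* $f_g(A)\le f_g(B)$ whenever $A\subseteq B$.
2. *Size:* every group has at most $\kappa$ links.
3. *Range:* if $|g|\ge2$, then every link of $g$ has price at most $\kappa$, and $\operatorname{dist}(u,v)\le\kappa$ for all $u,v\in V(g)$.
4. *Bounded asymmetry:* $\operatorname{dist}(v,u)\le\kappa\,\pi(l)$ for every link $l=(u,v)$.

The last condition is automatic in undirected networks. Independent links may have arbitrarily large weights.

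### B. Nodal Subadditive Correlated Model

**Definition 2.** A network follows the *nodal subadditive model* with group size $\Delta$ if every group consists of at most $\Delta$ links with a common end node, every $f_g$ is monotone, and $f_g(A\cup B)\le f_g(A)+f_g(B)$ for all $A,B$.

This model places no bounds on the costs. A typical $f_g(A)$ is the least cost of a set of failure events at the common node that destroys all links of $A$.

## III. Shortest Paths in Locally Correlated Networks

### A. Shortest Path under the Local Correlated Model

**Definition 3.** Given a $\kappa$-local network and nodes $s\ne t$, the Shortest Path under the Local Correlated Model (SPLCM) problem asks for a simple $s$–$t$ path $P$ that minimizes $c(P)$.

For an example, take three undirected lanes of $n$ links each, drawn from left to right. The three links in each column form an SRLG of cost 1. Identify the right ends of lanes 1 and 2, and the left ends of lanes 2 and 3. Join any two nodes at the same horizontal position by an independent link of cost 1. Let $s$ be the left end of lane 1 and $t$ the right end of lane 3.

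This network is 3-local. Its only optimal path traverses all three lanes and costs $n$. It returns to the first group after about $2n$ links. Its first two lanes also cost $n$, although they lead to a node that can be reached at cost 1. Thus subpaths of an optimal path can be arbitrarily far from optimal.

We first show what cannot be relaxed.

**Theorem 1.** *For $\kappa=6$, the SPLCM problem becomes NP-hard if any one of the range, size and monotonicity conditions is dropped. With all conditions in place, it has no algorithm with running time $h(\kappa)L^{o(\sqrt\kappa)}$ for a computable $h$, even in undirected networks, unless the Exponential Time Hypothesis (ETH) fails.*

*Proof:* **Range:** The Multicolored Clique problem asks for a clique with one vertex in each of $k$ given classes $V_1,\dots,V_k$. It is NP-hard, and under ETH it has no $h(k)n^{o(k)}$ algorithm [4]. We may assume that there is an edge between every two classes. Connect the following undirected gadgets in series.

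- For each $i$, take parallel paths, one for each $v\in V_i$. The path of $v$ has $k-1$ links, one in the group $(v,j)$ for each $j\ne i$.
- For each $i<j$, take a copy of the bipartite graph between $V_i$ and $V_j$, with independent links of cost 1. Join an entry node to each $u\in V_i$ by a link in group $(u,j)$. Join each $v\in V_j$ to an exit node by a link in group $(v,i)$.

Each group $(v,j)$ is an SRLG of two links with cost 1. Every path selects one vertex per class and pays $k(k-1)$ for doing so. It also uses an independent link in each gadget of the second kind. A cost of $3k(k-1)/2$ is attainable exactly when the selected vertices form a clique.

All prices are 1 and the diameter is $O(k^2)$. So only the range condition can fail for $\kappa=6$, and the network is $O(k^2)$-local. This proves both claims.

**Size:** Take a 3-SAT formula with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$. For each $j$ and truth value $\beta$, create an SRLG $(j,\beta)$ of cost 1.

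Clause $i$ has nodes $(i,j,\sigma)$, where $j\in\{0,\dots,n\}$ is the position and $\sigma\in\{0,1\}$. For each $j\ge1$, $\sigma$ and $\beta$, an undirected link in group $(j,\beta)$ joins $(i,j-1,\sigma)$ to $(i,j,\sigma')$. Here $\sigma'=1$ exactly when $\sigma=1$ or $x_j=\beta$ satisfies $C_i$.

For $i<m$, a return lane leads from $(i,n,1)$ to $(i+1,0,0)$. Between positions $j$ and $j-1$ it has two parallel links, one in each group $(j,\beta)$. Finally, each position has a hub, joined to all nodes at that position by independent links of cost 1. The hubs ensure the range condition.

Every path from $(1,0,0)$ to $(m,n,1)$ costs at least $n$. Equality requires avoiding the hubs and using one value $\beta$ for each $j$. Such a path exists exactly when the formula is satisfiable.

**Monotonicity:** Let $I$ be an instance from the range reduction, with each link replaced by two opposite links. Choose $n$ to exceed its number of links by 2, so that $n>\operatorname{opt}(I)+1$.

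Take a grid with nodes $(r,j)$, where $1\le r\le3$ and $0\le j\le n$, and with links in both directions. Vertical links are independent and cost 1. The six links between positions $j-1$ and $j$ form a group. It costs 1 on the *cheap pattern*, which consists of row 1 leftward and rows 2 and 3 rightward. It costs 2 on every other nonempty set.

Put $s=(2,0)$ and $t=(3,n)$. Attach $I$ with its terminals at $(1,0)$ and $(3,0)$. Join $s$ to every other node of $I$ in both directions by independent links of cost 1. All conditions except monotonicity hold.

Following row 2, row 1, $I$ and row 3 costs $n+1+\operatorname{opt}(I)$. A path without a cheap pattern costs at least $2n$, which is more.

Now consider a path with a cheap pattern between positions $j-1$ and $j$. It cannot use the rows there in the order 3, 1, 2, since by planarity its subpath from $(3,j)$ to $(1,j)$ would meet its subpath from $(2,j)$ to $t$. So the order is 2, 1, 3, and the first turn uses a vertical link.

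If the subpath from $(1,j-1)$ to $(3,j-1)$ stayed in the grid, it would meet the part of the path that leads from position 0 to $(2,j-1)$. Since this subpath avoids $s$, it must cross $I$. The optimum is therefore exactly $n+1+\operatorname{opt}(I)$. ∎

### B. The Structure of an Optimal Path

Fix a $\kappa$-local network and an optimal path $P$. By monotonicity, every link set that contains an $s$–$t$ path costs at least $c(P)$.

Call a link *heavy* if its price exceeds $\kappa$, and *light* otherwise. Heavy links are independent. No group has links of $P$ on both sides of a heavy link of $P$. Otherwise we could bypass the heavy link at price at most $\kappa$ and save more than $\kappa$.

Let $Q=(l_1,\dots,l_n)$ be a maximal subpath of $P$ that consists of light links. A group that meets $Q$ then contains no link of $P\setminus Q$.

The *interaction graph* $H$ has vertices $1,\dots,n$. Two indices are adjacent if they are consecutive or if their links share a group. Let $d$ be the distance in $H$, and let $B(x,r)$ be the set of indices within distance $r$ of $x$. Set
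$$K=2\kappa^2,\qquad \lambda=\kappa K.$$

If $i$ and $j$ are equal or adjacent, conditions 3 and 4 give a path of price at most $K$ from either end of $l_i$ to either end of $l_j$. Hence, for $r\ge1$,
$$d(i,j)\le r\ \Longrightarrow\ \operatorname{dist}(u,v)\le Kr\quad\text{for all ends $u$ of $l_i$ and $v$ of $l_j$.}\tag{3.1}$$

The first lemma says that a cheap shortcut cannot leave much of $Q$ behind.

**Lemma 1.** *Let $F\subseteq\{1,\dots,n\}$. Suppose that the links indexed by $F$, together with further links of total price at most $E$, contain a path from the first node of $Q$ to its last node. Then at most $\kappa E$ indices $i$ have $d(i,F)\ge2$. If $F\neq\emptyset$, every index has $d(i,F)\le\kappa E+1$.*

*Proof:* Suppose that $z$ indices have $d(i,F)\ge2$, where $d(i,\emptyset)=\infty$. The paying groups of their links contain no link indexed by $F$ and no link of $P\setminus Q$. There are at least $z/\kappa$ such groups.

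Deleting from $P$ the links of $Q$ outside $F$ therefore saves at least $z/\kappa$. Adding the further links costs at most $E$ and restores an $s$–$t$ path. Optimality gives $z\le\kappa E$.

If $d(i,F)=r$ is finite, a shortest path from $i$ to $F$ contains at least $r-1$ of these $z$ indices. This gives the second claim. ∎

In particular, if $p\le q$ and $d(p,q)\le r$ with $r\ge1$, we can keep the indices in $[1,p]\cup[q,n]$ and bridge the gap by (3.1). This gives
$$d\bigl(i,[1,p]\cup[q,n]\bigr)\le2\lambda r\qquad\text{for every }i.\tag{3.2}$$

**Lemma 2.** *For every index $x$ and integer $r\ge1$, we have $|B(x,r)|\le4\lambda r$.*

*Proof:* Let $p$ and $q$ be the least and greatest indices in $B(x,r+1)$, and let $F=[1,p-1]\cup[q+1,n]$. By (3.1), we can go from the tail of $l_p$ to the head of $l_q$ at price at most $K(2r+2)\le4Kr$. Every index of $B(x,r)$ is at distance at least 2 from $F$. Apply Lemma 1. ∎

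The next lemma is the main step. It shows that no ball of a certain constant radius can be bypassed in $H$. Define
$$R=\begin{cases}16\lambda^2&\text{if $G$ is undirected,}\\ 4\,(18\lambda^2)^{8\lambda+1}&\text{if $G$ is directed.}\end{cases}$$

**Lemma 3.** *Every path from $1$ to $n$ in $H$ meets $B(x,R)$, for every index $x$.*

*Proof:* Suppose that such a path $\Lambda$ avoids $B(x,R)$.

**Undirected Networks:** By Lemma 2, there is an integer $r\in(R/2,R]$ such that at most $8\lambda$ indices are at distance exactly $r$ from $x$. Let $F$ be the complement of $B(x,r)$. It contains $\Lambda$, and in particular $1$ and $n$.

Split $F$ into maximal intervals of consecutive indices. Each interval except the last is followed by an index at distance exactly $r$ from $x$. So there are at most $8\lambda+1$ intervals.

The path $\Lambda$ yields a sequence of distinct intervals from the first to the last, in which successive intervals are joined by an edge of $H$. Each interval is a subpath of $Q$ that can be traversed in either direction. At most $8\lambda$ connections, each of price at most $K$, therefore join the ends of $Q$. Lemma 1 gives
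$$r+1\le d(x,F)\le8\lambda^2+1,$$
which contradicts $r>R/2$.

**Directed Networks:** Put $m=8\lambda+1$ and $r_k=(18\lambda^2)^k$, so that $R=4r_m$. Let $p_k$ and $q_k$ be the least and greatest indices in $B(x,r_k)$. Then
$$p_m\le\dots\le p_0\le q_0\le\dots\le q_m.$$

Fix $k<m$ and put $\rho=4\lambda r_k\le R/4$. Since $d(p_k,q_k)\le2r_k$, Eq. (3.2) places every index within distance $\rho$ of $[1,p_k]$ or of $[q_k,n]$.

The path $\Lambda$ starts in the first of these intervals and ends in the second. It therefore has two equal or adjacent vertices, one within $\rho$ of an index $p'\le p_k$ and the other within $\rho$ of an index $q'\ge q_k$. Consequently,
$$d(p',q')\le2\rho+1\le9\lambda r_k,\qquad d(x,p')>3R/4,\qquad d(x,q')>3R/4.$$

Apply (3.2) again, now to $p'$ and $q'$. It shows that $x$ is within distance $18\lambda^2r_k=r_{k+1}$ of $[1,p']\cup[q',n]$. Hence
$$p_{k+1}\le p'\le p_k\qquad\text{or}\qquad q_k\le q'\le q_{k+1}.$$

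Consider the first case. Both $p_k$ and $p_{k+1}$ are within $R/4$ of $x$, while $p'$ is farther than $3R/4$. Consecutive indices are adjacent in $H$. So the open interval $(p_{k+1},p_k)$ contains an index at every integer distance in $(R/4,3R/4]$ from $x$. It thus contains at least $R/2$ indices of $B(x,R)$. In the second case, the same holds for $(q_k,q_{k+1})$.

These open intervals are disjoint for $k=0,\dots,m-1$. Hence $|B(x,R)|\ge mR/2>4\lambda R$, which contradicts Lemma 2. ∎

**Definition 4.** Let $W=16\lambda R$. A *heavy layer* is a single heavy link. A *light layer* is a nonempty set $Y$ of at most $W$ light links with $\operatorname{dist}(u,v)\le W$ for all $u,v\in V(Y)$. In an undirected network, each link of a layer carries an orientation.

**Theorem 2.** *Every optimal path $P$ in a $\kappa$-local network can be partitioned into layers $Y_1,\dots,Y_q$ with its first link in $Y_1$ and its last link in $Y_q$, such that links that are consecutive on $P$ or share a group lie in equal or consecutive layers.*

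*Proof:* Consider a maximal light subpath $Q$. Let $z_0=1,z_1,\dots,z_h=n$ be a shortest path in $H$. Give index $i$ the level $\min\{d(1,i),h\}$. Adjacent indices have levels that differ by at most 1.

By Lemma 3, each index $i$ is within distance $R$ of some $z_a$. Since $d(1,z_a)=a\le h$, the level of $i$ differs from $a$ by at most $R$. Two indices on the same level are therefore at distance at most $R+2R+R=4R$. By Lemma 2 and (3.1), each level is a light layer.

List the levels of all maximal light subpaths in order, and insert each heavy link of $P$ at its place as a layer of its own. ∎

### C. An Exact Polynomial-Time Algorithm for the SPLCM Problem

The algorithm searches over sequences of layers. Let $\mathbf 1_v$ be the unit vector of node $v$. For a sequence $Y_1,\dots,Y_q$, put $Y_0=\emptyset$ and define
$$\partial Y=\sum_{(u,v)\in Y}(\mathbf 1_v-\mathbf 1_u),\qquad D_j=\mathbf 1_s+\sum_{i\le j}\partial Y_i,$$
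$$a_j=c(Y_{j-1}\cup Y_j)-c(Y_{j-1}).$$

The vector $D_j$ records the loose ends after $j$ layers, and its entries sum to 1. By monotonicity, every group contributes a nonnegative amount to every $a_j$.

**Definition 5.** Let $M=26W^2+1$. A *sweep* is a sequence of layers $Y_1,\dots,Y_q$ such that:

- (a) $D_q=\mathbf 1_t$, and for each $j$ the vectors $D_{j-1}$ and $D_j$ have entries in $\{-1,0,1\}$ and vanish outside $V(Y_j)$;
- (b) no group meets both $Y_i$ and $Y_j$ if $2\le j-i\le M$.

The *value* of the sweep is $\sum_j a_j$.

**Lemma 4.** *The layers of Theorem 2 form a sweep of value $c(P)$.*

*Proof:* We have $s\in V(Y_1)$, $t\in V(Y_q)$ and $D_q=\mathbf 1_t$. For $1\le j<q$, the entry $D_j(v)$ is nonzero only if $v$ is an inner node of $P$ with exactly one of its two links in $Y_1\cup\dots\cup Y_j$. These links then lie in $Y_j$ and $Y_{j+1}$, and the entry is $\pm1$. This proves (a).

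The links of $P$ in a group $g$ lie within two consecutive layers. This proves (b), and shows that the contributions of $g$ to the value telescope to $f_g(P)$. ∎

A sweep may revisit a group after more than $M$ layers. With increasing correlation, its value can then be lower than the true cost of its links. The next lemma shows that every such revisit provides a shortcut that pays for itself.

**Lemma 5.** *From any sweep, one can construct in polynomial time an $s$–$t$ path whose cost is at most the value of the sweep.*

*Proof:* Scan the layers from left to right. If the current layer $Y_i$ is light and shares a group with some $Y_j$ with $j>i+M$, discard $Y_i,\dots,Y_j$ and continue at $j+1$. We call this a *jump*. Otherwise keep $Y_i$.

In a jump, $Y_j$ is also light. The set $V(Y_i)\cup V(Y_j)$ has at most $4W$ nodes, at pairwise distance at most $2W+\kappa\le3W$. Add a closed tour through them, of price at most $12W^2$. Let $F$ consist of the kept layers and all tours.

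**Connectivity:** Let $X$ be the set of nodes reachable from $s$ in $F$, and write $D_j(X)=\sum_{v\in X}D_j(v)$. No link of a kept layer $Y_j$ leaves $X$, so $D_j(X)\ge D_{j-1}(X)$.

For a jump from $i$ to $j$, the set $V(Y_i)\cup V(Y_j)$ lies entirely inside or entirely outside $X$. Both $D_{i-1}$ and $D_j$ vanish outside this set and sum to 1. Hence $D_j(X)=D_{i-1}(X)$.

It follows that $D_q(X)\ge D_0(X)=1$, so $t\in X$.

**Cost of the Kept Layers:** Let $U$ be the union of the kept layers. Let $g$ be a group that meets $U$, and let $Y_h$ be the first kept layer that it meets.

The set $g\cap U$ is contained in $Y_h\cup Y_{h+1}$ if $Y_{h+1}$ is kept, and in $Y_h$ otherwise. For heavy $Y_h$, this holds because $g$ is a single link. For light $Y_h$, it follows from (b) and the fact that no jump started at $h$.

The contribution of $g$ to $a_h$ is at least $f_g(Y_h)-f_g(Y_{h-1})$. If $Y_{h+1}$ is kept, then $g$ contributes a further $f_g(Y_h\cup Y_{h+1})-f_g(Y_h)$ to $a_{h+1}$. Its contributions at kept indices thus total at least $f_g(U)-f_g(Y_{h-1})$.

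The last term vanishes unless a jump ends at $h-1$. Since a light layer costs at most $\kappa W\le W^2$, summing over the groups and adding the tours gives
$$c(F)\le\sum_{h\text{ kept}}a_h+13W^2\cdot(\text{number of jumps}).\tag{3.3}$$

**Value of the Discarded Layers:** Consider a jump that starts at $i$. From each of $Y_{i+2},\dots,Y_{i+M}$, choose a link and a paying group for it.

By (b), such a group misses $Y_i$, and it meets only one or two consecutive layers among $Y_i,\dots,Y_{i+M}$. Its contributions to $a_{i+1}+\dots+a_{i+M}$ therefore telescope to at least 1. Each group is chosen at most twice.

The jump thus discards value at least $(M-1)/2=13W^2$. By (3.3), $c(F)$ is at most the value of the sweep. Return any simple $s$–$t$ path in $F$. ∎

Definition 5 can be checked while remembering only the last $M$ layers and the current vector $D_j$. A cheapest sweep is therefore an ordinary shortest path in an auxiliary graph.

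**Algorithm 1** SPLCM$(G,s,t)$

1. Create a start state $((\,),\mathbf 1_s)$. Create a state $(\sigma,D)$ for each sequence $\sigma$ of 1 to $M$ layers in which consecutive layers share a node, and each $\{-1,0,1\}$-vector $D$ supported on the nodes of its last layer.
2. For each state $(\sigma,D)$, let $Y'$ be the last layer of $\sigma$, or $\emptyset$ for the start state. Call a layer $Y$ *admissible* if $D$ and $D+\partial Y$ are $\{-1,0,1\}$-vectors supported on $V(Y)$, and no group meets both $Y$ and a layer of $\sigma$ before the last.
3. For each admissible $Y$, add an arc of length $c(Y'\cup Y)-c(Y')$ to the state $(\sigma',D+\partial Y)$. Here $\sigma'$ is obtained by appending $Y$ to $\sigma$ and retaining the last $M$ layers.
4. Run Dijkstra's algorithm from the start state to a nearest state with $D=\mathbf 1_t$. If none is reachable, report that there is no path.
5. Apply Lemma 5 to the resulting sweep and return the path.

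**Theorem 3.** *For every fixed $\kappa$, Algorithm 1 solves the SPLCM problem exactly in polynomial time. The degree of the polynomial is $\kappa^{O(1)}$ in undirected networks and $2^{O(\kappa^3\log\kappa)}$ in directed networks. If the maximum node degree is also fixed, $O(N\log N)$ arithmetic operations suffice.*

*Proof:* Walks from the start state to a state with $D=\mathbf 1_t$ correspond to sweeps, and length equals value. All lengths are nonnegative. By Lemma 4, Step 4 finds a sweep of value at most the optimum. By Lemma 5, the returned path is optimal.

There are at most $(2L+1)^W$ layers. The auxiliary graph therefore has size $(2L+1)^{O(WM)}$, and $WM=O(W^3)$. The two exponents follow from the definition of $R$.

Now fix the maximum degree. Since all prices are at least 1, a layer lies within $W$ hops of each of its nodes. So each node belongs to $O(1)$ layers, and likewise to $O(1)$ groups. There are $O(N)$ states and arcs, and each can be built by a search of constant radius. Dijkstra's algorithm takes $O(N\log N)$ operations. Step 5 takes $O(N)$ operations if we first record, for each group, the last layer that meets it. ∎

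By Theorems 1 and 3, the best possible exponent in undirected networks is $\kappa^{\Theta(1)}$ under ETH.

### D. Barrier Resilience with Bounded Ply

Given weighted closed disks and two points in the plane, the *barrier resilience* is the least total weight of the disks met by a curve between the points. The *ply* is the largest number of disks with a common point.

**Theorem 4.** *For $n$ disks of ply at most $\omega$, with radii and weights in $[1,\beta]$, the barrier resilience can be computed exactly in time $n^{\operatorname{poly}(\omega,\beta)}$ times a polynomial in the input length.*

*Proof:* Build the arrangement of the boundary circles. Its vertices, edges and faces are the *cells*, and each disk is a union of cells. Create an undirected network with a node for each cell and a link for each incident pair of cells. For each disk, the links with an end cell in that disk form an SRLG whose cost is the weight of the disk. Equal groups are merged.

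If the two points lie in the same cell, the problem is trivial. Otherwise, the cells met by a curve contain a path between the cells of the two points. Conversely, each such path can be followed by a curve that meets only its cells. So the cheapest path has cost equal to the resilience.

Every link has an end cell on a circle, so it has a paying group. It lies in at most $2\omega$ groups, so its price is at most $2\omega\beta$. By an area argument, each disk meets $O(\omega\beta^2)$ others. Its group therefore has $O(\omega^2\beta^4)$ links, and these form a connected subgraph. The network is thus $\kappa$-local with $\kappa=O(\omega^3\beta^5)$, and Theorem 3 applies. ∎

## IV. Minimum Cuts in Locally Correlated Networks

### A. Min-Cut under the Local Correlated Model

**Definition 6.** For a node set $X$, let $\delta(X)$ be the set of links that leave $X$. The correlated min-cut problem asks for a set $X$ with $s\in X$ and $t\notin X$ that minimizes $c(\delta(X))$.

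Theorem 3 has no counterpart for cuts unless P = NP.

**Theorem 5.** *The correlated min-cut problem is NP-hard in undirected 4-local networks.*

*Proof:* Take a graph $J$ with $n$ vertices and maximum degree 3. Computing its independence number $\alpha(J)$ is NP-hard [5]. Join each vertex $v$ to $s$ by a link of weight 1 and to $t$ by a link of weight 2. For each edge $uv$ of $J$, add a group $\{su,sv\}$ that charges 1 if both links are present, and 0 otherwise. This network is 4-local.

If $I$ is the set of vertices on the side of $t$, the cut costs $2n-|I|+e(I)$, where $e(I)$ counts the edges of $J$ inside $I$. Removing an end of such an edge from $I$ never raises the cost. Hence the minimum is $2n-\alpha(J)$. ∎

### B. Min-Cut under the Nodal Subadditive Correlated Model

In this model, ignoring the correlations gives a ratio of $\Delta$. We show that the right order is $\log^2\Delta$.

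Replace each undirected link by two opposite links. At any node, a cut contains only outgoing or only incoming links. We may therefore split each group in two, and assume that its links all leave or all enter the common node. Consider the following linear program.

**Objective:**
$$\min\ \sum_g\sum_{A\subseteq g}f_g(A)\,y_{g,A}\tag{4.1}$$

**Constraints:**
$$\sum_{A\ni(u,v)}y_{g,A}\ge p_v-p_u\qquad\text{for all $g$ and }(u,v)\in g,\tag{4.2}$$
$$p_s=0,\qquad p_t=1,\qquad 0\le p_v\le1,\qquad y_{g,A}\ge0.\tag{4.3}$$

Every cut gives a feasible solution of the same cost. The size of the program is polynomial in the size of the cost tables. For an SRLG, only the variable with $A=g$ is needed.

**Theorem 6.** *In the nodal subadditive model with group size $\Delta$, a cut of cost at most $2(1+\ln\Delta)^2$ times the optimum can be found in polynomial time.*

*Proof:* Solve the program. With $p$ fixed, it splits into one program per group, each with at most $\Delta$ constraints (4.2). By taking basic solutions, we may assume that each group has at most $\Delta$ nonzero variables.

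Draw $\theta$ uniformly from $[0,1)$ and put $X=\{v:p_v\le\theta\}$. Fix a group with common node $v$, and omit the subscript $g$. Put $\tau=\theta-p_v$ if its links leave $v$, and $\tau=p_v-\theta$ if they enter $v$.

If $\tau<0$, no link of the group is cut. Otherwise, by (4.2), its cut links lie in
$$B_\tau=\Bigl\{l:\sum_{A\ni l}y_A\ge\tau\Bigr\}.$$
The expected cost of the group is thus at most $\int_0^\infty f(B_\tau)\,d\tau$.

For $\tau>0$, let $z_A(\tau)=\min\{1,2y_A/\tau\}$ if $\tau\le2\Delta y_A$, and $z_A(\tau)=0$ otherwise. The sets with $z_A(\tau)=0$ have total $y$-weight less than $\tau/2$. So $z(\tau)$ is a fractional cover of $B_\tau$.

Every set cover instance on at most $\Delta$ elements has a cover of cost at most $1+\ln\Delta$ times that of any fractional cover [6]. Monotonicity and subadditivity now give
$$f(B_\tau)\le(1+\ln\Delta)\sum_A f(A)\,z_A(\tau).$$

Finally, $\int_0^\infty z_A(\tau)\,d\tau=2(1+\ln\Delta)\,y_A$. Summing over the groups proves the bound in expectation. There are at most $N$ different sets $X$, and we return the best one. ∎

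For the lower bound we use a theorem of Ene, Vondrák and Wu [7], which we state for Boolean variables. Let $\Psi$ be a finite set of functions of Boolean tuples, with values in $[0,1]$, that includes the indicator of $x\ne y$. The problem Min-CSP$(\Psi)$ is to minimize a nonnegatively weighted sum of such functions, where some variables may be fixed. Its *basic LP* chooses a distribution for each variable and a joint distribution for each term, with matching marginals, and minimizes the expected cost.

Their theorem says the following. If some instance has optimum more than $\alpha$ times its basic LP value, then under the Unique Games Conjecture it is NP-hard to approximate Min-CSP$(\Psi)$ within $\alpha$.

**Theorem 7.** *Assume the Unique Games Conjecture. There is a constant $\eta>0$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to approximate the min-cut in directed nodal subadditive networks with group size $\Delta$ within $\eta\log^2\Delta$.*

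*Proof:* Let $k$ be the largest integer with $2k\cdot16^k\le\Delta$.

**Cost Function:** Take $m=4^k$ failure events. For $j=1,\dots,k-1$, take a class of $2\cdot16^k$ elements, and put $q_j=2^{j-k}$. Let each event contain each element of class $j$ independently with probability $q_j$. For large $k$, the following hold with positive probability.

1. Each element $e$ of class $j$ lies in $n_e\ge q_jm/2$ events.
2. Covering class $j$ takes more than $k/q_j$ events.

Indeed, by the Chernoff bound, the first property fails for a given element with probability at most $e^{-2^k/4}$. A fixed set of at most $k/q_j$ events misses an element of class $j$ with probability at least $(1-q_j)^{k/q_j}\ge4^{-k}$. It therefore covers the class with probability at most $e^{-2m}$. A union bound over the elements, the classes and the $2^m$ sets of events proves the claim.

Fix such a system, and let $f(A)$ be the least number of events that cover $A$. This function is monotone and subadditive, and has at most $\Delta$ elements in its ground set.

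Encode the source side by 0 and the sink side by 1. Let $\Psi$ consist of the indicator of $x\neq y$, the cut function of one directed link, and the scaled cut function of an outgoing star with cost $f$. After the fixed variables are merged into $s$ and $t$, every instance of Min-CSP$(\Psi)$ is a nodal subadditive min-cut instance. It remains to construct an instance with a large gap.

**Network:** Put $T=k^22^k$ and take nodes $v_0=s,v_1,\dots,v_T=t$. A *guard* is an independent link of weight $T$. Add the backward guards $(v_{i+1},v_i)$ for all $i$. Add the forward guards $(v_i,v_{i+1})$ for $i<2^k$ and for $i\ge T-2^{k+1}$.

For each $i\le T-2^{k+1}$ and each element $e$ of class $j$, add a node $u_{i,e}$ and a link $(v_i,u_{i,e})$. Tie $u_{i,e}$ to $v_{i+2^j}$ by guards in both directions. For each $i$, the links $(v_i,u_{i,e})$ form a group with cost $f$.

**Optimum:** A cut that contains a guard costs at least $T$. Any other cut has a prefix $v_0,\dots,v_a$ on the source side and the other $v_i$ on the sink side, where $2^k\le a<T-2^{k+1}$.

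For each $j$, there are $2^{j-1}$ indices $i$ with $a-2^j<i\le a-2^{j-1}$. All links of class $j$ at such a node $v_i$ are cut, so its group costs at least $k2^{k-j}$. These ranges of $i$ are disjoint. Every cut therefore costs at least $k(k-1)2^{k-1}$.

**Basic LP:** Place $v_i$ on the sink side with probability $i/T$, and give $u_{i,e}$ the probability of the node to which it is tied. Couple the two ends of each guard by a common uniform threshold. Only the forward guards incur a cost, which totals $3\cdot2^k$.

For the group at $v_i$, use the following distribution.

- With probability $i/T$, all its nodes are on the sink side.
- With probability $2^{k+1}/T$, pick a uniformly random event. For each element $e$ in it, of class $j$ say, put $u_{i,e}$ on the sink side with probability $q_jm/(2n_e)\le1$. All other nodes are on the source side.
- With the remaining probability, all its nodes are on the source side.

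Node $u_{i,e}$ is on the sink side with probability $(i+2^j)/T$, as required. Links are cut only in the second case, where one event covers them. So each of the at most $T$ groups has expected cost at most $2^{k+1}/T$.

The LP value is at most $5\cdot2^k$, and the gap is at least $k(k-1)/10=\Omega(\log^2\Delta)$. ∎

## V. Related Work

### A. Routing with Correlated Costs

Our starting point is the deterministic correlated model of [1]. That paper gives an exponential-time exact algorithm for paths and an auxiliary graph for correlations between consecutive links. With unrestricted costs, even such correlations make the shortest *simple* path inapproximable in directed networks [8].

Routing with SRLGs is the NP-hard minimum-color path problem [9]. In planar networks where each color is connected, it has a constant-factor approximation [10] and is fixed-parameter tractable in the optimum value [11]. Theorem 3 needs neither planarity nor a small optimum, but it does need small groups.

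### B. Barrier Resilience

Kumar, Lai and Arora [2] introduced the problem and solved it in a strip. Its complexity for unit disks in the plane is listed as open in [3], [12], and Chan and Kirkpatrick gave a 1.5-approximation [13].

The closest result to ours is by Korman, Löffler, Silveira and Strash [3]. For bounded ply, they obtain a $(1+\varepsilon)$-approximation by joining exact solutions of small resilience. Theorem 4 removes the error, at the price of an exponent that depends on the ply.

### C. Graphs of Linear Growth

Lemma 2 says that the interaction graph has linear growth. Such graphs are known to have bounded treewidth [14]. We use the optimality of the path to prove a stronger, line-like structure, which Lemma 5 needs to handle increasing correlations.

The conclusion of Lemma 3 is a form of the bottleneck property from coarse geometry [15], and passing from it to breadth-first layers of bounded diameter is a standard step. Lemma 5 adapts the familiar erasure of loops from a walk.

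### D. Cuts with Interacting Costs

Submodular nodal costs are covered by the polymatroidal max-flow min-cut theorem of Lawler and Martel [16]. Chekuri, Kannan, Raja and Viswanath [17] analyze threshold rounding for such networks, and Theorem 6 combines this type of rounding with the set cover bound of [6].

Jegelka and Bilmes [18] study submodular cut costs without locality, and Coudert et al. [19] study cuts in SRLG networks. The NP-hardness of a nodal min-cut problem, with two tractable cases, appears in [1], and Theorem 5 uses the same two-hub network. In Theorem 7, the gap instance is ours, while the step from gap to hardness is that of [7].

## VI. Conclusion

Monotone correlations of bounded size and range leave the shortest path problem solvable in polynomial time, in undirected networks and in directed networks of bounded asymmetry. The reason is that every optimal path splits into small layers that interact only with their neighbors. Minimum cuts stay NP-hard under the same conditions. For nodal subadditive correlations, their best approximation ratio is $\Theta(\log^2\Delta)$ under the Unique Games Conjecture.

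The constants in Algorithm 1 are far too large for direct use. We have not determined whether bounded asymmetry is necessary, and our results do not settle barrier resilience for unit disks of unbounded ply.
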